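# Late-time Learning Dynamics of Deep Neural Nets in the Neural Tangent Regime: A Freezing Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The training mean squared error (MSE) of an infinitely wide deep network on a two-class Gaussian mixture has a known deterministic limit at each fixed time. We ask how long this limit predicts the MSE up to a factor $1+o(1)$, and which samples carry the loss afterwards. When the sample size $n$ exceeds the dimension $p$ by a constant factor, we show that the prediction fails at times of order $\sqrt p$. A corrected deterministic formula holds until an explicit time $t_*\asymp\sqrt{p\log n}$. At $t_*$, full-batch gradient flow undergoes a *freezing transition*, whose critical window we determine. Beyond $t_*$, the normalized MSE has a stable limit law, and a fraction $1-p/n$ of it condenses on the samples of extreme norm, in Poisson–Dirichlet proportions.

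## 1. Introduction

The neural tangent kernel (NTK) [16] turns the training of a very wide deep neural network (DNN) into a linear differential equation. For high-dimensional data, the NTK matrix is close in spectral norm to a shifted, low-rank perturbation of the Gram matrix [13, 15]. Du, Ling, Qiu and Liao [12] combined these facts, extending the linear analysis of [19]. They obtained an explicit curve $\bar E_t$ such that the training MSE $E_t$ on a Gaussian mixture satisfies $E_t-\bar E_t\to0$.

Both curves decay exponentially, so this statement carries no information once $t$ grows with $p$. On a logarithmic plot, what matters is the ratio $E_t/\bar E_t$. For $n>p$, the tail of $\bar E_t$ comes from a single atom, which says that $n-p$ directions are learned at the same speed. In the actual network, some of them must be learned last. This raises the question studied here:

*How long does the high-dimensional training curve remain correct, and what is the network still fitting when it stops being correct?*

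Under a nondegeneracy condition on the activations, we prove that:

(i) $\bar E_t$ is correct for $t\ll\sqrt p$ and then underestimates the loss, by an explicit deterministic factor that grows to order $n$;

(ii) after an explicit time $t_*\asymp\sqrt{p\log n}$, no deterministic prediction is correct up to a factor $1+o(1)$; and

(iii) at that same time the loss condenses on individual samples, which are selected by their norms and whose shares have an explicit joint law.

Earlier high-dimensional analyses of this flow [6, 12, 19] use first-order equivalents. The smallest NTK eigenvalue is known up to constants for deep ReLU networks [22], and to first order for two-layer networks [21]. Such results do not determine $E_t$ beyond a factor $e^{o(t)}$.

The transition we find is that of Derrida's random energy model (REM) [4, 7, 11], which is also known to occur for diffusions in random media [5]. Condensation on extreme data appears in a different learning model in [18], where a softmax produces it. Our auxiliary spectral estimates adapt the leave-one-out method for kernel matrices [9, 20] and the extreme-value picture for deformed Wigner matrices [8, 17].

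The dynamics require two further ingredients. The first is an estimate of the eigenvalues at every scale between the bulk and the edge. The second is a decoupling of the initial residual from the kernel. This is delicate because the labels are correlated with the data, and at late times only $O(1)$ of their squared norm $n$ matters.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the Hadamard product, $e_i$ for the basis vectors, and $\Phi$ for the standard normal distribution function. "Whp" means with probability tending to one. We write $Y=\tilde O(x)$ if, for every $k$, there is $C$ such that $\mathbb P(\|Y\|>x\log^Cn)\le n^{-k}$ for large $n$, uniformly in any indices.

**Organization of the paper.** Section 2 presents the model, Section 3 the main results, and Section 4 some examples. Proofs are in the appendices.

## 2. System Model and Preliminaries

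### 2.1. System model

The samples are independent, with $y_i$ uniform on $\{\pm1\}$ and $\sqrt p\,x_i\sim\mathcal N(y_i\mu,I_p)$.

**Assumption 1 (High-dimensional regime).** *$n=cp+O(1)\to\infty$, while $c>0$, $\|\mu\|$, the depth $L$ and the learning rate $\eta$ are fixed.*

**Assumption 2 (Activation functions).** *Each $\sigma_\ell$ is nonconstant and locally absolutely continuous, with polynomially bounded derivative. It is centered: $\mathbb E\sigma_\ell(\tau_{\ell-1}N)=0$ for $N\sim\mathcal N(0,1)$, where $\tau_0=1$ and $\tau_\ell^2=\mathbb E\sigma_\ell(\tau_{\ell-1}N)^2$.*

The conjugate kernel (CK) $k_\ell$ and the NTK $\Theta_\ell$ are defined by $k_0=\Theta_0=x^\top x'$ and
$$k_\ell=\mathbb E[\sigma_\ell(U)\sigma_\ell(V)],\qquad \Theta_\ell=k_\ell+\Theta_{\ell-1}\,\mathbb E[\sigma'_\ell(U)\sigma'_\ell(V)],$$
where $(U,V)$ is centered Gaussian with the covariance of $k_{\ell-1}$ on $\{x,x'\}$. Let $K$ and $K_{\rm CK}$ be the matrices of $\Theta_L$ and $k_L$ on the data.

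We work at infinite width [16]. Thus the initial output is $f_0=K_{\rm CK}^{1/2}g_0$, for an independent standard Gaussian vector $g_0$. The residual and the training MSE are
$$r_t=e^{-\eta tK}(f_0-y),\qquad E_t=\frac1{2n}\|r_t\|^2 .$$
The *share* of sample $i$ is $r_{t,i}^2/\|r_t\|^2$.

### 2.2. Kernel coefficients and fixed-time dynamics

Write $\Theta_L(x,x')=F(u,u',\rho)$, where $u=\|x\|^2-1$, $u'=\|x'\|^2-1$, and $\rho$ is the cosine of the angle between $x$ and $x'$. Three properties follow by induction on the layers.

- Centering gives $F(u,0,0)=0$.
- $F$ is smooth near $(0,0,0)$, and $F(u,u,1)$ is smooth near $u=0$, because Gaussian expectations depend smoothly on a nondegenerate covariance.
- At $u=u'$, both $k_L$ and $\Theta_L-k_L$ are power series in $\rho$ with nonnegative coefficients, by Mehler's formula.

Let $F_j(u,u')$ be the Taylor coefficient of $\rho^j$ in $F$, and set
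$$b(u)=F(u,u,1)-F_0(u,u)-F_1(u,u),$$
$$\beta_0=b(0),\quad \beta_1=F_1(0,0),\quad \beta_2=\partial_u\partial_{u'}F_0(0,0),\quad \beta_3=F_2(0,0).$$
Define $\alpha_0,\dots,\alpha_3$ in the same way from the CK. Then $0\le\alpha_j\le\beta_j$. These are the coefficients of the high-dimensional equivalents in [12, 15]. We use the definitions above throughout. In particular $\beta_0=F(0,0,1)-\beta_1$, as the trace of $K$ requires, without the further term $-\beta_3$ printed in [12].

The function $b(u)$ is the ridge that the nonlinearity adds at an input of squared norm $1+u$. Its slope does not enter the fixed-time theory, but it governs late times.

**Assumption 3 (Nondegeneracy).** *$\theta\equiv\sqrt2\,|b'(0)|>0$.*

This forces some activation to be nonlinear, so $\alpha_0>0$.

**Theorem 1 (Fixed-time dynamics, [12, Theorem 4]).** *In the setting of [12], $E_t-\bar E_t\to0$ for fixed $t$, where*
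$$\bar E_t=\frac{e^{-2\eta\beta_0t}}2\int e^{-2\eta\beta_1tx}\Big[\Big(\alpha_0+\alpha_1x+\frac1{1+\|\mu\|^2}\Big)\mu_{\rm MP}(dx)+\frac{\|\mu\|^2}{1+\|\mu\|^2}\,\nu(dx)\Big].$$
*Here $\mu_{\rm MP}$ is the Marčenko–Pastur law of ratio $c$, and $\nu$ is an explicit probability measure on $[(1-\sqrt c)^2,\infty)$.*

Our main results concern the *atomic case*, in which $c>1$ or $\beta_1=0$. Put
$$(q,\kappa)=\Big(1-\frac1c,\ \frac1{1+\|\mu\|^2}\Big)\ \text{ if }\beta_1>0,\qquad (q,\kappa)=(1,1)\ \text{ if }\beta_1=0 .$$
The only property of $\bar E_t$ that we use is
$$\bar E_t\sim\tfrac q2(\alpha_0+\kappa)e^{-2\eta\beta_0t}\qquad(t\to\infty).\tag{1}$$

## 3. Main Results

Define
$$h=\sqrt{2\log n},\qquad t_*=\frac{\sqrt{2p\log n}}{2\eta q\theta},\qquad s=\frac{2\eta t}{\sqrt p},\qquad m=q\theta s=\frac{ht}{t_*},\qquad \varsigma=\frac{1-q}q+\frac{2c\beta_3^2}{q\theta^2}.$$
Let $\varrho$ be the law of $qX$, where
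$$X\sim\big(\mathcal N(0,\theta^2)\boxplus \mathrm{SC}(2c\beta_3^2)\big)^{\boxplus 1/q}.$$
Here $\boxplus$ is free convolution [3], and $\mathrm{SC}(v)$ is the centered semicircle law of variance $v$. Set $\Lambda(s)=\int e^{sx}\varrho(dx)$.

Choose coordinates in which $\mu=\|\mu\|e_1$. Let $\chi_i\sim\chi^2_{p-1}$ be the squared norm of the last $p-1$ coordinates of $\sqrt p\,x_i$. Let $\xi_i$ be its Gaussian quantile transform, multiplied by $-\operatorname{sign}b'(0)$. The $\xi_i$ are i.i.d. standard normal. We order them as $\xi_{(1)}>\xi_{(2)}>\cdots$, with $\xi_{(k)}=\xi_{i_k}$.

For fixed $k$, whp $i_k$ is the sample of $k$-th smallest norm if $b'(0)>0$, and of $k$-th largest norm otherwise; see (5) below.

**Theorem 2 (Training dynamics up to the freezing time).** *Under Assumptions 1–3, in the atomic case, let $t=t_n\to\infty$ with $\limsup t/t_*\le1$. Then*
$$\frac{E_t}{\bar E_t}=(1+o_P(1))\,\Lambda(s)\cdot\frac1n\sum_{i=1}^ne^{m\xi_i-m^2/2},\tag{2}$$
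*and the largest share tends to zero in probability. If $m-h\to x\in[-\infty,\infty)$, then*
$$\frac{E_t}{\Lambda(s)\bar E_t}\to\Phi(-x)\quad\text{in probability}.\tag{3}$$
*Moreover $\Lambda(0)=1$, $1<\Lambda(s)<\infty$ for $s>0$, and*
$$\Lambda(s)\sim q^{-1}e^{\varsigma+(q\theta s)^2/2}\qquad(s\to\infty).\tag{4}$$

Thus $\Lambda(s)\bar E_t$ is the correct training curve until a window of width $\sqrt p$ around $t_*$.

To describe later times, let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Independently, let $\zeta_1,\zeta_2,\dots$ be i.i.d., each an equal mixture of the two laws $\mathcal N(\pm\sqrt q\,\kappa,\ \alpha_0+\kappa-q\kappa^2)$.

**Theorem 3 (Frozen training dynamics).** *Under Assumptions 1–3, in the atomic case, let $t/t_*\to\gamma\in(1,\infty)$.*

*(a) The normalized MSE converges in law to a positive stable variable of index $1/\gamma$:*
$$2n\,e^{2\eta\beta_0t}\Big(\frac{\sqrt{4\pi\log n}}{e^{\varsigma}n^2}\Big)^{t/t_*}E_t\ \Rightarrow\ \mathcal S_\gamma\equiv\sum_{k\ge1}\zeta_k^2\,\Gamma_k^{-\gamma}.$$

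*(b) Jointly with (a), the share of sample $i_k$ converges to $q\,\zeta_k^2\Gamma_k^{-\gamma}/\mathcal S_\gamma$. The ranked shares converge, in finite-dimensional distributions, to $q$ times a Poisson–Dirichlet $\mathrm{PD}(1/\gamma,0)$ sequence.*

*(c) For $1<\gamma_1<\gamma_2$, the probability that the same sample has the largest loss at times $\gamma_1t_*$ and $\gamma_2t_*$ tends to*
$$\mathbb E_{\zeta_1}\Big[\Big(\mathbb E_{\zeta_2}\max_{j=1,2}|\zeta_2/\zeta_1|^{2/\gamma_j}\Big)^{-1}\Big].$$

**Proof sketch of Theorems 2 and 3.** We expand $K$ with error $\tilde O(1/p)$. On the subspace corresponding to the atom, $\sqrt p(\beta_0I-K)$ acts as $\theta\operatorname{diag}(\xi)$ plus a bounded matrix (Appendix B). The trace of its exponential is a deterministic multiple of a REM partition function (Appendix C). We then show that $f_0-y$ may be replaced by a vector with i.i.d. entries that is independent of this operator (Appendix D). Both theorems follow (Appendix E). ■

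For $t\to\infty$ with $t=O(t_*)$, the two theorems show that $E_t/\bar E_t\to1$ if and only if $t=o(\sqrt p)$. Neither $t_*$ nor the law of the ranked shares depends on the signal strength $\|\mu\|$. The signal enters only through the $\zeta_k$, which affect *which* extreme sample is hardest at a given time.

Without the atom, there is no condensation.

**Proposition 1 (No condensation for $n<p$).** *Under Assumptions 1–3, if $c<1$ and $\beta_1>0$, then $\sup_{t\ge\log^2n}\|r_t\|_\infty/\|r_t\|\to0$ in probability.*

## 4. Examples and Discussion

The examples below are analytic; no simulations are reported.

**Sine networks of any depth.** This is the activation used in the experiments of [12]. Let $v_0=1+u$ and $v_\ell=(1-e^{-2v_{\ell-1}})/2$. The kernel recursion gives
$$b(u)=1+u\prod_{\ell=1}^L(1-v_\ell)-(L+1)\,v_0\,e^{-(v_0+\dots+v_{L-1})}.$$
The function $v_0e^{-v_0}$ is stationary at $u=0$, and each $v_\ell$ increases with $u$. Hence $b'(0)>0$, and the *shortest* inputs are learned last. Since $\beta_3=0$, for $c>1$ and every depth,
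$$\frac{E_{t_*}}{n\bar E_{t_*}}\to\frac{c\,e^{1/(c-1)}}{2(c-1)}\quad\text{in probability}.$$

**Centered ReLU with one hidden layer.** Here $b(u)=(1+u)\beta_0$, with $\beta_0=(\pi-1)/(2\pi)$. So $\theta=\sqrt2\beta_0$ and $t_*=\sqrt{p\log n}/(2\eta q\beta_0)$.

**Finite width.** The loss at $t_*$ is $e^{-\Theta(\sqrt{p\log n})}$, but the results need only polynomial accuracy in the kernel. Suppose that a finite network starts within $n^{-2}$ of $r_0$, and that its empirical NTK stays within $n^{-2}$ of $K$. By Duhamel's formula, for $t\le n$ its residual differs from $r_t$ by $O_P(n^{-1/2})e^{-\eta t\lambda_{\min}(K)}$. This is $o_P(\|r_t\|)$, because the component of $r_0$ on the bottom eigenvector is conditionally Gaussian with variance at least $\alpha_0-o(1)$.

We do not treat $\theta=0$, or $c=1$ with $\beta_1>0$. In the setting of Proposition 1, we do not determine how long $\bar E_t$ remains accurate.

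## References

[1] A. S. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

[2] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere. *PNAS* 89, 1992.

[3] S. Belinschi, H. Bercovici. Atoms and regularity for measures in a partially defined free convolution semigroup. *Math. Z.* 248, 2004.

[4] G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields* 132, 2005.

[5] G. Ben Arous, S. Molchanov, A. Ramírez. Transition from the annealed to the quenched asymptotics for a random walk on random obstacles. *Ann. Probab.* 33, 2005.

[6] F. Boncoraglio, L. Zdeborová. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846.

[7] A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30, 2002.

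[8] A. Campbell, K. Luh, S. O'Rourke, S. Arenas-Velilla, V. Pérez-Abreu. Extreme eigenvalues of Laplacian random matrices with Gaussian entries. arXiv:2211.17175.

[9] X. Cheng, A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2, 2013.

[10] V. de la Peña, S. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23, 1995.

[11] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

[12] Y. Du, Z. Ling, R. C. Qiu, Z. Liao. High-dimensional learning dynamics of deep neural nets in the neural tangent regime.

[13] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.

[14] J. Pitman, M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25, 1997.

[15] L. Gu et al. "Lossless" compression of deep neural networks: a high-dimensional neural tangent kernel approach. *NeurIPS*, 2022.

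[16] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

[17] J. O. Lee, K. Schnelli. Extremal eigenvalues and eigenvectors of deformed Wigner matrices. *Probab. Theory Relat. Fields* 164, 2016.

[18] E. Levien, T. GrandPre. Phase transitions in learning driven by extremal data. arXiv:2610.29531.

[19] Z. Liao, R. Couillet. The dynamics of learning: a random matrix approach. *ICML*, 2018.

[20] Y. M. Lu, H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.

[21] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.* 50, 2022.

[22] Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.

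[23] J. A. Tropp. The random paving property for uniformly bounded matrices. *Studia Math.* 185, 2008.

## Appendix A. Useful lemmas

Let $d=p-1$, and let $\Omega=[\omega_1,\dots,\omega_n]$ have i.i.d. columns, uniform on the unit sphere of $\mathbb R^d$. Put
$$G=\Omega^\top\Omega,\qquad M_{ij}=\sqrt p\,(G_{ij}^2-1/d)1_{i\ne j},\qquad M'_{ij}=G_{ij}^3\,1_{i\neq j}.$$
Multiplying the columns of $\Omega$ by fresh independent radii $1+\tilde O(p^{-1/2})$ produces a Gaussian matrix. Hence $G$ is within $\tilde O(p^{-1/2})$ of a Wishart matrix $\tilde G$.

**Lemma 1.** *For every $k$ there is $C$ such that $\|G\|+\|M\|\le C$ with probability at least $1-n^{-k}$, for large $n$. Also $M'=\tilde O(1/p)$.*

*Proof.* The bound on $G$ is standard. The bound on $M=\sqrt p\,(G^{\circ2}-\mathbb EG^{\circ2})$ is [1, Lemma 2.1] for $n\asymp d$.

For $M'$, decoupling [10] reduces the claim to the matrix $[(\omega_i^\top\omega_j')^3]$, where $\Omega'$ is an independent copy of $\Omega$ with Gram matrix $G'$. Its diagonal is $\tilde O(p^{-3/2})$. Given $\Omega'$, its rows are i.i.d., have squared norm $\tilde O(p^{-2})$, and have second moment matrix
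$$\frac{9G'+6G'^{\circ3}}{d(d+2)(d+4)}=O(p^{-3}).$$
The matrix Chernoff bound, applied to the truncated rows, concludes. ■

Fix $C_0$ such that $\|G\|+(1+\beta_3)\|M\|\le C_0-1$ whp. Bounds involving $C_0$ are understood on this event.

**Lemma 2 (Random submatrices; Bourgain–Tzafriri).** *Let $\|H\|\le1$ and $\max|H_{ij}|\le n^{-1/4}$. Let $\mathcal I$ contain each index independently with probability $\delta$. Then $\mathbb E\|H_{\mathcal I\mathcal I}\|\le C(\delta^{1/8}+n^{-1/9})$.*

*Proof.* Let $k=2\lceil\log n\rceil$, and let $\mathcal J$ be such a set with probability $1/n$. Proposition 9 of [23] gives
$$(\mathbb E\|H_{\mathcal I\mathcal I}\|^k)^{1/k}\le60\big[\delta^{1/8}+n^{1/8}(\mathbb E\|H_{\mathcal J\mathcal J}\|^k)^{1/k}\big].$$
Now use $\|H_{\mathcal J\mathcal J}\|\le n^{-1/4}|\mathcal J|$ and $(\mathbb E|\mathcal J|^k)^{1/k}\le Ck$. ■

For an orthogonal projector $P$, write $B_P$ for $PBP$ restricted to the range of $P$. Functions of $B_P$ are extended by zero on $\ker P$.

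**Lemma 3 (Large penalties).** *Let $B$ be symmetric with $\|B\|\le\log n$. Let $S\succeq0$ have all its nonzero eigenvalues above a constant $\delta_0>0$, and let $P$ project onto $\ker S$. Let $A=B-TS$ with $T\ge p^{1/6}$.*

*Then $A$ has $\operatorname{rank}P$ eigenvalues within $\tilde O(1/T)$ of those of $B_P$, and the others are below $-\delta_0T/2$. If $\Pi$ is the spectral projector of the first group, then*
$$\Pi-P,\qquad A\Pi-PBP,\qquad (z-A)^{-1}-(z-B_P)^{-1}$$
*are all $\tilde O(1/T)$, provided $|z|$ and $1/\operatorname{dist}(z,\operatorname{spec}B_P)$ are $\tilde O(1)$.*

*Proof.* Weyl's inequality separates the two groups and gives $\|A\Pi\|\le\|B\|$. The Davis–Kahan theorem bounds $\Pi-P$. Since $PS=0$, we have $A\Pi=PB\Pi+(\Pi-P)A\Pi$, which gives the second bound. Weyl's inequality and the resolvent identity give the remaining claims. ■

**Lemma 4 (Random energy model; see [4, 7]).** *Let $\Sigma(m)=\sum_ie^{m\xi_i}$ and $N_n=n^2/\sqrt{4\pi\log n}$.*

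*(a) If $0\le m\le h+O(1)$, then $\Sigma(m)=ne^{m^2/2}(\Phi(h-m)+o_P(1))$.*

*(b) If $m\to\infty$, then for each $\epsilon>0$ the weights $e^{m\xi_i}/\Sigma(m)$ put mass $1-o_P(1)$ on $\{i:|\xi_i/\min(m,h)-1|<\epsilon\}$.*

*(c) If $m/h\to\gamma$, then $(e^{m\xi_{(k)}}/N_n^{m/h})_k\Rightarrow(\Gamma_k^{-\gamma})_k$ in finite-dimensional distributions. For $\gamma>1$ the convergence holds in $\ell^1$.*

*Proof.* Whp all $\xi_i\le h$. The sum restricted to $\xi_i\le h$ has mean $ne^{m^2/2}\Phi(h-m)$ and variance at most $ne^{2m^2}\Phi(h-2m)$. Divided by $n^2e^{m^2}$, this variance is at most $n^{-1/2}$ for $m\le h/2$, and at most $Ce^{-(h-m)^2}/(1+2m-h)$ otherwise. This proves (a).

For $m\le h$, part (b) follows from (a) and Markov's inequality. For $m>h$, use that the mass of $\{\xi_i\le(1-\epsilon)h\}$ decreases with $m$.

Part (c) is the classical Poisson limit of the REM [7] when $m=\gamma h$. It extends to $m/h\to\gamma$, since terms below one decrease when the exponent increases. ■

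## Appendix B. A second-order equivalent of the NTK

Write $\sqrt p\,x_i=(a_i,\sqrt{\chi_i}\,\omega_i)$ and $\bar a_i=y_ia_i\sim\mathcal N(\|\mu\|,1)$. The variables $y_i,\bar a_i,\chi_i,\omega_i$ are all independent. The normal approximation of $\chi^2$ quantiles gives
$$u_i\equiv\|x_i\|^2-1=-\operatorname{sign}(b'(0))\sqrt{2/p}\;\xi_i+\tilde O(1/p).\tag{5}$$
Put $Y=\operatorname{diag}(y)$, $\Xi=\operatorname{diag}(\xi)$, $\hat a_i=\bar a_i/\|x_i\|$, and
$$A=\sqrt p\,(\beta_0I-K),\qquad B=\theta\,\Xi-\beta_3M,$$
$$J_0=\big[\sqrt{\beta_1}\,\Omega^\top,\ \sqrt{2\beta_2/p}\;\xi,\ \sqrt{\beta_3/p}\;\mathbf 1,\ \sqrt{\beta_1/p}\;a\big].$$

**Lemma 5 (Expansion).** *The following hold for every $c$.*

*(a) $A=A^\circ-\sqrt p\,vv^\top-YWY$, where $A^\circ$, $W$ and $Yv$ are functions of $(\bar a,\xi,\Omega)$. Here $W_{ii}=0$, and*
$$W_{ij}=2\beta_3\hat a_i\hat a_jG_{ij}/\sqrt p+\tilde O(p^{-3/2})\quad(i\neq j),\qquad \sqrt p\,v_i=\sqrt{\beta_1}\,a_i+\tilde O(p^{-1/2}).$$
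*In particular $W=\tilde O(p^{-1/2})$.*

*(b) $A=B-\sqrt p\,JJ^\top+\tilde O(p^{-1/2})$, where $J=J_0+\tilde O(p^{-1/2})$ has last column $v$. Each of the four blocks of $J$ vanishes if the corresponding block of $J_0$ does. The same expansion holds for $A^\circ$ with the last column removed.*

*(c) $K_{\rm CK}=\alpha_0I+J_1J_1^\top+\tilde O(p^{-1/2})$, where $J_1$ is $J_0$ with $\alpha_j$ in place of $\beta_j$.*

*Proof.* We start with a general observation. Let $\Psi$ be smooth and symmetric near $(0,0)$, with $\Psi(u,u)\ge0$. Then there is an affine function $l$ with $l(0)\ge0$ and $\Psi(u,u')=l(u)l(u')+O(u^2+u'^2)$. If $\Psi(0,0)=0$, nonnegativity forces the gradient to vanish, and we take $l=0$. With $D_l=\operatorname{diag}(l(u_i))$, every matrix $H$ satisfies
$$[\Psi(u_i,u_j)]\circ H=D_lHD_l+\tilde O(\|H\|/p).\tag{6}$$
Indeed, the quadratic Taylor terms multiply $H$ by diagonal matrices, and the cubic remainder has Frobenius norm $\tilde O(p^{-3/2})\|H\|_F$.

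Let $l_0,l_1,l_2$ be the affine functions associated with $F_0(u,u')/(uu')$, $F_1$ and $F_2$. The first of these is smooth because $F_0$ vanishes on both axes.

For $i\ne j$, the cosine of the angle between $x_i$ and $x_j$ is
$$c_ic_jG_{ij}+y_iy_j\hat a_i\hat a_j/p,\qquad c_i=(1-\hat a_i^2/p)^{1/2}=1+\tilde O(1/p).$$
Splitting into even and odd parts in $y_iy_j$ gives the exact decomposition $K_{ij}=K^\circ_{ij}+y_iy_jK^\times_{ij}$. By Taylor's formula,
$$K^\circ_{ij}=F(u_i,u_j,c_ic_jG_{ij})+\tilde O(p^{-2}),\qquad K^\times_{ij}=\frac{\hat a_i\hat a_j}p\big[l_1(u_i)l_1(u_j)+2\beta_3G_{ij}+\tilde O(1/p)\big].$$
Set $v_i=y_il_1(u_i)\hat a_i/\sqrt p$, $K^\circ_{ii}=K_{ii}-v_i^2$ and $A^\circ=\sqrt p(\beta_0I-K^\circ)$. This proves (a).

Next expand $F$ to third order in $\rho$. The remainder has entries $\tilde O(p^{-2})$, and the factors $c_i$ cost $\tilde O(1/p)$ in norm. Writing $[F_j]$ for $[F_j(u_i,u_{i'})]_{i,i'}$, we get
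$$K^\circ=\operatorname{diag}(b(u_i))+[F_0]+[F_1]\circ G+[F_2]\circ\Big(\frac{\mathbf 1\mathbf 1^\top-I}d+\frac M{\sqrt p}\Big)+[F_3]\circ M'+\tilde O(1/p).$$
By (5), $b(u_i)=\beta_0-\theta\xi_i/\sqrt p+\tilde O(1/p)$. Lemma 1 and (6) now give (b), with
$$J=[D_{l_1}\Omega^\top,\ \pm D_{l_0}u,\ D_{l_2}\mathbf 1/\sqrt d,\ v].$$
The same calculation for the CK gives (c). ■

From here through Appendix E.2 we are in the atomic case. Define three nested projectors $P_0\succeq\hat P\succeq P$:

- $P_0$ projects onto $\ker G$ if $\beta_1>0$, and $P_0=I$ otherwise.
- $\hat P$ projects onto the orthogonal complement of the first three blocks of $J_0$.
- $P$ projects onto the orthogonal complement of all four blocks.

When $\beta_1>0$, $P_0$ is within $\tilde O(p^{-1/2})$ of the projector onto $\ker\tilde G$. The latter is a uniformly random subspace of dimension $n-d$, independent of $(a,\xi)$. In either case,
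$$(P_0)_{ij}=q\,1_{i=j}+\tilde O(p^{-1/2}).\tag{7}$$
For the same reason, $P_0\xi$, $P_0\mathbf 1$ and $P_0a$ are asymptotically orthogonal, with norms of order $\sqrt p$. If $c>1$, the singular values of $\Omega$ are bounded below.

So, after zero blocks are deleted, $J_0$ and $J$ have singular values bounded above and below, outside an event of probability $O(n^{-k})$ for every $k$. This has three consequences.

First, for every vector $w$,
$$\|(I-P)w\|\le C\|J_0^\top w\|,\tag{8}$$
and likewise for $\hat P$ with the first three blocks.

Second, the conclusions of Lemma 3 hold for $(A,B,P)$ and for $(A^\circ,B,\hat P)$, with $T=\sqrt p$.

Third, $PJ_1=0$ because $\alpha_j\le\beta_j$. Hence $P(K_{\rm CK}-\alpha_0I)=\tilde O(p^{-1/2})$, and
$$PK_{\rm CK}^{1/2}=\sqrt{\alpha_0}\,P+\tilde O(p^{-1/2}).\tag{9}$$

## Appendix C. The partition function

Let $\hat B=B_{\hat P}$, which depends only on $(\xi,\Omega)$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and its unit eigenvectors by $\varphi_k$. The aim of this appendix is to evaluate
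$$Z(s)=\sum_ke^{s\lambda_k}.$$

For diagonal $D$, put $A_D=D-\beta_3M-TG$, where $T=p^{1/6}$ if $\beta_1>0$ and $T=0$ otherwise. Let $\lambda_k^0$ be the decreasing eigenvalues of $A_{\theta\Xi}$. Lemma 3, interlacing and Weyl's inequality give
$$\lambda^0_{k+2}-\tilde O(p^{-1/6})\le\lambda_k\le\lambda_k^0+\tilde O(p^{-1/6}),\qquad \max(\lambda_k,\lambda_k^0)\le\theta\xi_{(k)}+C_0.\tag{10}$$

### C.1. Resolvent entries

**Lemma 6.** *Let $D$ be independent of $\Omega$, and let $\|D\|+C_0\le z\le\log n$. Put*
$$Q=(z-A_D)^{-1},\qquad g=\tfrac1n\operatorname{tr}Q,\qquad \tilde z=z+\frac{1-q}g-2c\beta_3^2g .$$
*Then $1/Q_{ii}=\tilde z-D_{ii}+\tilde O(p^{-1/6})$, and $Q_{ij}=\tilde O(p^{-1/3})$ for $i\ne j$.*

*Proof.* We have $0\prec Q\preceq I$. Also $g\ge q/(3z)$, since $A_D$ has at least $\operatorname{rank}P_0$ eigenvalues in $[-z,z]$.

Use the superscript $(i)$ for quantities computed without sample $i$. Let $G_i,M_i$ be the $i$-th columns of $G,M$ without their diagonal entries. Conditionally on the other directions, these vectors are centered and uncorrelated with each other. Their covariances are
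$$\mathbb E\,G_iG_i^\top=\frac{G^{(i)}}d,\qquad \mathbb E\,M_iM_i^\top=\frac{2p}{d(d+2)}\Big((G^{(i)})^{\circ2}-\frac{\mathbf 1\mathbf 1^\top}d\Big)=\frac2p\big(I+\tilde O(p^{-1/2})\big).$$

The Jacobian of $\omega_i\mapsto(G_i,M_i)$ has norm at most $C(1+\sqrt p\|G_i\|_\infty)$. This quantity, $\|G_i\|$ and $\|M_i\|$ have polylogarithmic moments. By the Poincaré inequality on the sphere, any linear or quadratic form in $(G_i,M_i)$ with coefficients of bounded norm has variance $\tilde O(1/p)$. Such a form is a polynomial of degree at most four in $\omega_i$. By hypercontractivity [2], it is within $\tilde O(p^{-1/2})$ of its mean.

Let $H_i=TG_i+\beta_3M_i$ and $x=1-T\operatorname{tr}(QG)/d$. With $Q^{(i)}$ padded by zeros, $Q-Q^{(i)}$ has rank one and norm at most one. So the Schur complement formulas give
$$\begin{aligned}
Q_{ji}&=-Q_{ii}(Q^{(i)}H_i)_j=\tilde O(p^{-1/3}),\\
1/Q_{ii}&=z-D_{ii}+T-H_i^\top Q^{(i)}H_i=z-D_{ii}+Tx-2c\beta_3^2g+\tilde O(p^{-1/6}),\\
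(GQ)_{ii}&=Q_{ii}(1-G_i^\top Q^{(i)}H_i)=Q_{ii}\big(x+\tilde O(p^{-1/3})\big).
\end{aligned}$$
If $T=0$ we are done. Otherwise, summing the last line gives $1-x=Tcgx+\tilde O(p^{-1/6})$. Hence $Tx=1/(cg)+\tilde O(p^{-1/6})$, and $1/c=1-q$. ■

### C.2. Eigenvalues between the bulk and the edge

**Lemma 7.** *(a) Let $m\to\infty$ with $m=O(h)$, and fix $C>1$. Uniformly over $k$ with $m/C\le\xi_{(k)}\le Cm$,*
$$\lambda_k^0=q\theta\big(\xi_{(k)}+\varsigma/\xi_{(k)}\big)+o_P(1/m).$$

*(b) For fixed $k$, and a suitable sign of $\varphi_k$,*
$$\lambda_k=q\theta(\xi_{(k)}+\varsigma/h)+o_P(1/h),\qquad \|\varphi_k-P_0e_{i_k}/\sqrt q\|=o_P(1).$$

*Proof.* (a) Let $\mathcal I=\{i:|\xi_i|>m^{1/4}\}$. Form $\xi'$ from $\xi$ by resampling the entries in $\mathcal I$ from the normal law conditioned on $[-m^{1/4},m^{1/4}]$. Then $(\xi',\Omega)$ is independent of $\mathcal I$ and of $(\xi_i)_{i\in\mathcal I}$.

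Apply Lemma 6 with $D=\theta\Xi'$, for $z$ on a grid of mesh $m^{-3}$ in $[q\theta m/(2C),\,2q\theta Cm]$. By Lemma 3, $g\sim q/z$, so $\tilde z\sim z/q$. The empirical mean of $\xi'$ is $O_P(n^{-1/2})$, and its empirical second moment tends to one. Therefore
$$g=\frac1n\sum_i\frac1{\tilde z-\theta\xi_i'}+\tilde O(p^{-1/6})=\frac1{\tilde z}+\frac{\theta^2}{\tilde z^3}+o_P(m^{-3}).$$
Substituting this in the definition of $\tilde z$ gives
$$z=q\tilde z+q\theta^2\varsigma/\tilde z+o_P(1/m).\tag{11}$$

Apply Lemma 2 to the off-diagonal part of $Q$, with $\delta\le2e^{-\sqrt m/2}$. There are $O(m^4)$ grid points. By Markov's inequality, whp at all of them,
$$\big\|Q_{\mathcal I\mathcal I}-\operatorname{diag}\big((\tilde z-\theta\xi'_i)^{-1}\big)_{i\in\mathcal I}\big\|\le m^{-10}.\tag{12}$$

Now $z-A_{\theta\Xi}=Q^{-1}-\theta(\Xi-\Xi')$. Its $\mathcal I^c$ block is positive definite, and the Schur complement of that block is
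$$(Q_{\mathcal I\mathcal I})^{-1}-\theta(\Xi-\Xi')_{\mathcal I\mathcal I}=\operatorname{diag}(\tilde z-\theta\xi_i)_{i\in\mathcal I}+O(m^{-8}).$$
Counting negative eigenvalues shows that $\lambda_k^0>z$ if $\theta\xi_{(k)}>\tilde z+m^{-2}$, and that $\lambda_k^0\le z$ if $\theta\xi_{(k)}<\tilde z-m^{-2}$. Together with (11), this proves (a).

(b) Take $m=h$ in the construction above, and let $i=i_k$. Since $|g'(z)|\le C/z^2$, the map $z\mapsto\tilde z$ is $O(1)$-Lipschitz. So some grid point $z$ satisfies $\tilde z=\theta\xi_i+O(h^{-3})$. Put $\phi=zQe_i$. By (12),
$$(z-A_{\theta\Xi})\phi=z\big(e_i-\theta(\Xi-\Xi')Qe_i\big)=O(h^{-3}).$$
Since $\|\theta\Xi'-\beta_3M\|=o(z)$, Lemma 3 gives $\phi=P_0e_i+o(1)$ and $(I-P_0)\phi=\tilde O(p^{-1/6})$.

Whp $i$ is the position of the $k$-th largest entry of $\xi$ within $\mathcal I$. That position is uniform, and independent of $\xi'$, of $\Omega$ and of the value of that entry. Hence $(Q\mathbf 1)_i$ and $(Q\xi')_i$ are $O_P(1)$. Also $\|\xi-\xi'\|\le h^{-10}\sqrt p$ whp. By (8), $\|(I-\hat P)\phi\|=O(h^{-10})$. As $T\hat PG=0$, we obtain
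$$\|(z-\hat B)\hat P\phi\|=O(h^{-3}).$$

So, for each fixed $k$, $\hat B$ has an eigenvalue within $o_P(1/h)$ of $\lambda_k^0$. By (a) and Lemma 4(c), the gaps $h(\lambda^0_k-\lambda^0_{k+1})$ have almost surely positive limits in law. The upper bound in (10) therefore identifies this eigenvalue as $\lambda_k$. The residual $O(h^{-3})$ is negligible relative to the gaps, so $\varphi_k=\phi/\|\phi\|+o_P(1)$. Finally, $\|\phi\|^2\to q$ by (7). ■

### C.3. Evaluation of $Z(s)$

**Proposition 2.** *(a) If $s\to s_0<\infty$, then $Z(s)/(qn)\to\Lambda(s_0)$ in probability.*

*(b) If $m\to\infty$ and $m=O(h)$, then $Z(s)=(1+o_P(1))\,e^{\varsigma\max(1,m/h)}\,\Sigma(m)$.*

*(c) If $\limsup m/h\le1$, then $e^{s\lambda_1}/Z(s)\to0$ in probability. If $m\le0.9h$, this ratio is $O_P(n^{-1/100})$.*

*Proof.* (a) First replace $\theta\xi_i$ by $D_{ii}=\theta\xi_i1_{|\xi_i|\le C}$. Let $\mathcal G$ be the Cauchy transform of a subsequential limit of the spectral distribution of $(D-\beta_3M)_{P_0}$. Let $\mathcal G_D$ and $\mathcal R_D$ be the Cauchy and R-transforms of the law of $D_{11}$.

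For large real $z$, Lemmas 3 and 6 give $g=q\mathcal G(z)=\mathcal G_D(\tilde z)$ in the limit. Thus $\tilde z=1/g+\mathcal R_D(g)$, which rearranges to
$$z=1/\mathcal G+\mathcal R_D(q\mathcal G)+2c\beta_3^2\,q\mathcal G .$$
This identifies the limit as $\varrho$, with the normal law replaced by its truncation.

Now let $C\to\infty$. The rank inequality and the weak continuity of free convolution and its powers show that the spectral distribution of $\hat B$ tends to $\varrho$. By (10), $Z(s)=O_P(n)$ for every fixed $s$. This gives uniform integrability, and also $\Lambda<\infty$.

(b) Let $Z^0=\sum_ke^{s\lambda_k^0}$. The terms with $k>\operatorname{rank}P_0$ are negligible by Lemma 3, and (10) gives $Z\le(1+o_P(1))Z^0$. Using Lemma 7 for the first $k_0$ eigenvalues and (10) for the others,
$$Z\ge(1-o_P(1))\big(Z^0-e^{s\lambda^0_{k_0+1}}-e^{s\lambda^0_{k_0+2}}\big)\ge(1-2/k_0-o_P(1))Z^0 .$$
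So $Z/Z^0\to1$, and it remains to evaluate $Z^0$.

By Lemma 4(a), and Jensen's inequality when $m>h$, we have $\Sigma(m)\ge\frac n3e^{\min(m,h)^2/2}$ whp. By (10):

- the terms with $\xi_{(k)}<m/C$ contribute at most $ne^{m^2/(qC)+C_0s}$;
- the terms with $\xi_{(k)}>Cm$ are bounded by a sum whose expectation is at most $ne^{C_0s-Cm^2/q+2m^2/q^2}$.

For a large constant $C$, both contributions are $o_P(\Sigma(m))$. By Lemma 7(a), the remaining terms equal $\exp(m\xi_i+\varsigma m/\xi_i+o_P(1))$, with $m/\xi_i\le C$. Lemma 4(b) concludes.

(c) Along a subsequence with $m/h\to\gamma\le1$, Lemmas 4(c) and 7(b) give
$$\frac{e^{s\lambda_1}}{\sum_{k\le k_0}e^{s\lambda_k}}\Rightarrow\frac{\Gamma_1^{-\gamma}}{\sum_{k\le k_0}\Gamma_k^{-\gamma}}.$$
The right side tends to zero as $k_0\to\infty$. If $m\le0.9h$, then whp $s\lambda_1\le mh+O(1)$ and $Z\gtrsim ne^{m^2/2}$. The ratio is then $O(e^{-(h-m)^2/2})=O(n^{-1/100})$. ■

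If $s\to\infty$ slowly enough, the conclusions of both (a) and (b) apply. Comparing them, with Lemma 4(a), proves (4). Since $\varrho$ is symmetric and nondegenerate, $\Lambda(s)>1$ for $s>0$.

## Appendix D. Decoupling the initial residual

Put $y^\perp=y-\kappa\|\mu\|a$ if $\beta_1>0$, and $y^\perp=y$ otherwise. In the first case, $\mathbb E[a_iy_i^\perp]=0$. Define
$$\varepsilon=\sqrt{\alpha_0}\,g_0-y^\perp .$$
This vector is independent of $(\xi,\Omega)$. Its entries are i.i.d., with
$$\varepsilon_i=-\kappa y_i+\mathcal N(0,\alpha_0+\kappa-\kappa^2),\qquad \mathbb E\varepsilon_i^2=\alpha_0+\kappa,\tag{13}$$
where the Gaussian term is independent of $y_i$.

**Proposition 3.** *If $t\to\infty$ and $t=O(t_*)$, then*
$$\big\|e^{\eta\beta_0t}r_t-e^{s\hat B/2}\varepsilon\big\|=o_P\big(\sqrt{Z(s)}\big).$$

Let $R$, $R^\circ$, $\hat R$ be the resolvents $(z-\cdot)^{-1}$ of $A$, $A^\circ$, $\hat B$. Let $\mathcal C$ be the boundary of the rectangle $[-\log n,\lambda_1+1/h]\times[-1,1]$. This contour depends only on $(\xi,\Omega)$. It encloses the spectra of $\hat B$ and $B_P$, at distance at least $1/h$.

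### D.1. A resolvent estimate

**Lemma 8.** *Let $\mathfrak d(z)=Rr_0-\hat R\varepsilon$.*

*(a) $\|\mathfrak d(z)\|=\tilde O(1)$ uniformly on $\mathcal C$.*

*(b) For each fixed $C$, $\|\mathfrak d(z)\|_\infty=\tilde O(p^{-1/2})$ uniformly over $|z|\le2\log n$ with $|\operatorname{Im}z|\ge\log^{-C}n$.*

*Proof.* By a net argument, it suffices to treat one $z$. In both domains the three resolvents are $\tilde O(1)$, and Lemma 3 gives
$$R=(z-B_P)^{-1}+\tilde O(p^{-1/2}),\qquad R^\circ=\hat R+\tilde O(p^{-1/2}).$$
Since $Pv=\tilde O(p^{-1/2})$, it follows that $\sqrt p\,Rv=\tilde O(1)$. The resolvent identity reads
$$R-R^\circ=-\sqrt p\,Rv\,v^\top R^\circ-RYWYR^\circ.\tag{14}$$

Let $\vartheta=\kappa\|\mu\|/\sqrt{\beta_1}$ if $\beta_1>0$, and $\vartheta=0$ otherwise. Put $\check y=y-\vartheta\sqrt p\,v$ and $\bar y=Y\check y$. Then $\|\check y-y^\perp\|_\infty=\tilde O(p^{-1/2})$, and both $\bar y$ and $Yy^\perp$ are functions of $(\bar a,\xi)$. By (14), $\mathfrak d=\mathfrak d_1-\mathfrak d_2-\mathfrak d_3+\mathfrak d_4$, where
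$$\begin{aligned}
\mathfrak d_1&=(RK_{\rm CK}^{1/2}-\sqrt{\alpha_0}\hat R)\,g_0, &\mathfrak d_2&=\big(R^\circ\operatorname{diag}(\bar y)-\hat R\operatorname{diag}(Yy^\perp)\big)y,\\
\mathfrak d_3&=(\vartheta-v^\top R^\circ\check y)\sqrt p\,Rv, &\mathfrak d_4&=RYWYR^\circ\check y .
\end{aligned}$$

*Euclidean norms.* By (9), the matrix in $\mathfrak d_1$ equals $\sqrt{\alpha_0}(R-R^\circ)+\tilde O(p^{-1/2})$. By (14), its Frobenius norm is $\tilde O(1)$. The matrix in $\mathfrak d_2$ has norm $\tilde O(p^{-1/2})$, as does $W$. The Hanson–Wright inequality gives
$$v^\top R^\circ\check y=\sqrt{\beta_1/p}\;a^\top\hat Ry^\perp+\tilde O(1)=\tilde O(1),$$
because this quadratic form is centered. So all four vectors are $\tilde O(1)$, which proves (a).

*Entries of $\mathfrak d_2$ and $\mathfrak d_3$.* The matrix in $\mathfrak d_2$ is independent of $y$, so Hoeffding's inequality gives $\|\mathfrak d_2\|_\infty=\tilde O(p^{-1/2})$.

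If $\beta_1=0$, then $v=0$. Otherwise, (14) gives
$$(1+\sqrt p\,v^\top R^\circ v)\,Rv=R^\circ v-RYWYR^\circ v .$$
The entries of the right side are $\tilde O(p^{-1/2})$, by Hoeffding's inequality in $y$ and the bound on $W$. By Hanson–Wright,
$$v^\top R^\circ v=\frac{\beta_1}{\kappa p}\operatorname{tr}\hat R+\tilde O(p^{-1/2}),\qquad |\operatorname{Im}\operatorname{tr}\hat R|\ge\frac{|\operatorname{Im}z|\operatorname{rank}\hat P}{(3\log n)^2}.$$
Hence $\|\sqrt p\,Rv\|_\infty=\tilde O(p^{-1/2})$, which bounds $\mathfrak d_3$.

*Entries of $\mathfrak d_1$.* By the last bound and (14), every row of $R-R^\circ$ has norm $\tilde O(p^{-1/2})$. The same is then true of the matrix in $\mathfrak d_1$, which is independent of $g_0$.

*Entries of $\mathfrak d_4$.* The row bound lets us replace $R$ by $R^\circ$. Entry $i$ becomes
$$\sum_{j\ne k}\sum_lR^\circ_{ij}W_{jk}R^\circ_{kl}\,\bar y_l\;y_jy_ky_l,$$
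a polynomial in independent signs whose coefficients are independent of those signs. By hypercontractivity, it suffices to show that its squared coefficients sum to $\tilde O(1/p)$. There are three kinds of terms.

- For $l\notin\{j,k\}$, the sum is at most $6\|R^\circ\|^4\|W\|^2\|\bar y\|_\infty^2=\tilde O(1/p)$.
- For $l=j$, the coefficient vector is $(W\circ R^\circ)(\bar y\circ R^\circ e_i)$. It is $\tilde O(p^{-1/2})$, since $\|W\circ R^\circ\|\le\|W\|\|R^\circ\|$.
- For $l=k$, the coefficient of $y_j$ is $R^\circ_{ij}$ times
$$\sum_kW_{jk}R^\circ_{kk}\bar y_k=\frac{2\beta_3\hat a_j}{\sqrt p}\sum_{k\ne j}G_{jk}\hat a_kR^\circ_{kk}\bar y_k+\tilde O(p^{-1/2}).$$

It remains to show that the last sum is $\tilde O(1)$. Replace $R^\circ$ in it by the resolvent of $A^\circ$ with row and column $j$ deleted. The difference has rank one and norm $\tilde O(1)$, so the sum changes by $\tilde O(p^{-1/2})$. The new sum is the inner product of $\omega_j$ with an independent vector of norm $\tilde O(\sqrt p)$. It is therefore $\tilde O(1)$, and (b) follows. ■

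### D.2. Proof of Proposition 3

We have $e^{\eta\beta_0t}r_t=e^{sA/2}r_0$. Let $\Pi$ be the spectral projector of $A$ from Lemma 3. Then
$$\|e^{sA/2}(I-\Pi)r_0\|\le e^{-\delta_0\eta t/2}\|r_0\|=o_P(\sqrt n),$$
while $Z\gtrsim n$ whp by Proposition 2. It remains to bound
$$\Delta=e^{sA/2}\Pi r_0-e^{s\hat B/2}\varepsilon=\frac1{2\pi\mathrm i}\oint_{\mathcal C}e^{sz/2}\,\mathfrak d(z)\,dz .$$
On $\mathcal C$ we have $|e^{sz/2}|\le Ce^{s\lambda_1/2}$. So Lemma 8(a) gives $\Delta=\tilde O(e^{s\lambda_1/2})$. By Proposition 2(c), this suffices when $m\le0.9h$.

Suppose now that $m>0.9h$, and let $\mathcal I=\{i:|\xi_i|>h^{1/4}\}$. Whp, $|\mathcal I|/n\le e^{-\sqrt h/3}$, which is smaller than every power of $1/\log n$. Use Lemma 8(a) on the two short arcs where $|\operatorname{Im}z|<\log^{-C}n$, with $C$ large, and Lemma 8(b) on the rest of $\mathcal C$. This gives
$$\|\Delta_{\mathcal I}\|=o_P(e^{s\lambda_1/2})=o_P(\sqrt Z).\tag{15}$$

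We finish by showing that $\Delta$ is controlled by these coordinates. Let $\Pi_+$ be the spectral projector of $A$ on $[\lambda_1/5,\infty)$, and $\hat\Pi_+$ that of $\hat B$ on $[\lambda_1/4,\infty)$.

The components of the two terms of $\Delta$ outside these respective ranges are $O_P(\sqrt n\,e^{s\lambda_1/8})$. Since $e^{s\lambda_1}\ge n^{1.8-o(1)}$ whp, they are $o_P(\sqrt Z)$.

By (10), $\operatorname{rank}\hat\Pi_+\le n^{1-\delta}$ whp, for some small $\delta>0$. As $a$ is independent of $\hat\Pi_+$, we have $\|\hat\Pi_+a\|\le\sqrt p\,n^{-\delta/3}$ whp. Then (8) gives $\|(I-P)\hat\Pi_+\|\le Cn^{-\delta/3}$. Since $A\Pi=PBP+\tilde O(p^{-1/2})$ and $PB\hat\Pi_+=P\hat\Pi_+\hat B$, it follows that
$$\|(A\Pi-\hat B)\hat\Pi_+\|\le n^{-\delta/4}.$$
The Davis–Kahan theorem yields $\|(I-\Pi_+)\hat\Pi_+\|\le n^{-\delta/4}$. Also $\|e^{s\hat B/2}\varepsilon\|=O_P(\sqrt Z)$. Together these bounds give
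$$\|(I-\Pi_+)\Delta\|=o_P(\sqrt Z).\tag{16}$$

Finally, whp $A\preceq\theta\Xi+C_0I$ and $\xi_{(1)}\le h$. So every $w$ in the range of $\Pi_+$ satisfies
$$\tfrac15\lambda_1\|w\|^2\le w^\top Aw\le\theta h\|w_{\mathcal I}\|^2+(\theta h^{1/4}+C_0)\|w\|^2 .$$
As $\lambda_1\sim q\theta h$, this gives $\|w\|\le C\|w_{\mathcal I}\|$. Apply it to $w=\Pi_+\Delta$, and use (15) and (16). ■

## Appendix E. Proofs of the main results

### E.1. Proof of Theorem 2

Condition on $(\xi,\Omega)$. The quadratic form $\|e^{s\hat B/2}\varepsilon\|^2$ has mean $(\alpha_0+\kappa)Z$. Its variance is at most
$$C\operatorname{tr}e^{2s\hat B}\le Ce^{s\lambda_1}Z=o_P(Z^2),$$
by Proposition 2(c). Proposition 3 and (1) therefore give
$$E_t/\bar E_t=(1+o_P(1))\,Z(s)/(qn).$$

Pass to a subsequence along which $s$ converges in $[0,\infty]$. Proposition 2, Lemma 4(a) and (4) yield (2). Lemma 4(a) then yields (3).

For the shares, note that
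$$\mathbb E\big[\|e^{s\hat B/2}\varepsilon\|_4^4\mid\xi,\Omega\big]\le C\sum_i(e^{s\hat B})_{ii}^2\le Ce^{s\lambda_1}Z=o_P(Z^2).$$
With Proposition 3, this shows that the largest share tends to zero. ■

### E.2. Proof of Theorem 3

By Lemma 4(c), Lemma 7(b) and Proposition 2(b),
$$\big(e^{s\lambda_k}/(e^\varsigma N_n)^{t/t_*}\big)_k\Rightarrow(\Gamma_k^{-\gamma})_k\quad\text{in }\ell^1.\tag{17}$$
Since $\varepsilon$ is independent of $(\xi,\Omega)$, Lemma 7(b) and (7) give
$$\varphi_k^\top\varepsilon=\sqrt q\,\varepsilon_{i_k}+q^{-1/2}\sum_{j\ne i_k}(P_0)_{i_kj}\,\varepsilon_j+o_P(1).$$

Condition on $(\xi,\Omega)$. By (7) and $P_0^2=P_0$, the coefficients in these sums are uniformly small. Their squares sum to $q(1-q)+o(1)$, and the coefficient vectors for different $k$ are asymptotically orthogonal. Lindeberg's theorem and (13) show that finitely many of the $\varphi_k^\top\varepsilon$ converge jointly to the $\zeta_k$, independently of (17).

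Now expand
$$e^{s\hat B/2}\varepsilon=\sum_ke^{s\lambda_k/2}(\varphi_k^\top\varepsilon)\varphi_k.$$
The part with $k>k_0$ has conditional mean squared norm $(\alpha_0+\kappa)\sum_{k>k_0}e^{s\lambda_k}$. By (17), it is negligible as $n\to\infty$ and then $k_0\to\infty$. Proposition 3 gives the convergence in (a).

By (7) and Lemma 7(b), the entry of $\varphi_k$ at $i_k$ tends to $\sqrt q$, and its other entries tend to zero uniformly. This gives the limits of the shares.

By the mapping theorem, the points $\zeta_k^2\Gamma_k^{-\gamma}$ form a Poisson process with tail intensity $\mathbb E|\zeta_1|^{2/\gamma}x^{-1/\gamma}$. Their sum is therefore stable of index $1/\gamma$, and their normalized ranking is $\mathrm{PD}(1/\gamma,0)$ [14]. This completes (a) and (b).

The convergence above holds jointly at two times, with the same $(\Gamma_k,\zeta_k)$. A marked point $(x,\zeta)$ is the largest at both times exactly when no other point $(x',\zeta')$ has $x'<x\max_j|\zeta'/\zeta|^{2/\gamma_j}$. By the Mecke formula, the limiting probability in (c) is
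$$\mathbb E_\zeta\int_0^\infty\exp\Big(-x\,\mathbb E_{\zeta'}\max_j|\zeta'/\zeta|^{2/\gamma_j}\Big)dx,$$
which is the stated expression. ■

### E.3. Proof of Proposition 1

Let $\lambda_-=(1-\sqrt c)^2$. By Lemma 5, $K$ equals $\beta_0I+\beta_1\tilde G$ plus a positive semidefinite matrix of rank at most three, up to $o_P(1)$ in norm. By interlacing, $\lambda_{\min}(K)\to\beta_0+\beta_1\lambda_-$.

Whp $K_{\rm CK}\succeq\alpha_0I/2$. So whp the component of $r_0$ on a bottom eigenvector of $K$ is at least $1/n$ in absolute value, while $\|r_0\|\le n$.

Let $w=r_t/\|r_t\|$, with $t\ge\log^2n$. Its squared mass on the eigenvalues above $\lambda_{\min}(K)+(\log n)^{-1/2}$ is at most $n^4e^{-2\eta(\log n)^{3/2}}$, which tends to zero. Hence $w^\top\tilde Gw\le\lambda_-+o_P(1)$, uniformly in $t$.

Since $\tilde G\succeq(\lambda_--o_P(1))I$, for each $\epsilon>0$ the vector $w$ is within $o_P(1)$ of the spectral subspace of $\tilde G$ below $\lambda_-+\epsilon$. Given its dimension, this subspace is uniformly distributed. All diagonal entries of its projector are therefore $\mu_{\rm MP}([0,\lambda_-+\epsilon])+o_P(1)$, uniformly. It follows that
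$$\sup_{t\ge\log^2n}\|w\|_\infty^2\le\mu_{\rm MP}([0,\lambda_-+\epsilon])+o_P(1).$$
Letting $\epsilon\to0$ concludes the proof. ■
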